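\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pb}{\bar P}
\newcommand{\nureg}{\nu_{\mathrm{reg}}}

\title{Stored Residuals Fully Accelerate Block Gauss-Seidel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu et al.~\cite{tu} showed that block Gauss-Seidel with momentum solves an
$n\times n$ positive definite system in $O(\sqrt{\nu/\mu}\log(1/\varepsilon))$
iterations, where $\mu$ is the rate without momentum. For blocks of size $p$,
the parameter $\nu$ is at least $n/p$, and it can be of order $1/\mu$, in which
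case momentum gains nothing. We show that storing one residual vector, and
refreshing it once per pass over the matrix on average, replaces $\nu$ by a
parameter that is \emph{at most} $n/p$. For every matrix and every distribution
of blocks, $O(\sqrt{n/(p\mu)}\log(1/\varepsilon))$ iterations of expected cost
$O(np)$ suffice, after a one-time inversion of $O(\nu\log n)$ sub-blocks. The new
parameter can be polynomially smaller than $n/p$ when the spectrum decays, so
the rates for fixed partitions and for single coordinates improve as well.
\end{abstract}

\section{Introduction}

Randomized block Gauss-Seidel solves a positive definite system $Ax=b$ by
repeatedly drawing $p$ of the $n$ coordinates and solving the corresponding
equations exactly. A step consists of two tasks. The first evaluates $p$
entries of the residual, which reads $np$ entries of a dense matrix. The second
is a \emph{local solve}, which reads only a $p\times p$ sub-block.

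The method needs $O(\mu^{-1}\log(1/\varepsilon))$ iterations, where $\mu$ depends
on the matrix and on how blocks are drawn. If they come from a fixed partition,
momentum lowers this to $O(\sqrt{n/(p\mu)}\log(1/\varepsilon))$~\cite{ns}.
Tu et al.~\cite{tu} observed that freshly sampled coordinates can have a far
larger $\mu$ than any partition. Their main theorem gives the accelerated bound
$O(\sqrt{\nu/\mu}\log(1/\varepsilon))$ for arbitrary sampling, with a variance
parameter $\nu\in[n/p,1/\mu]$, and they asked for sharper control of $\nu$.
Later work brought $\nu$ down to $\widetilde O(n/p)$ after a random rotation of
the system~\cite{dlnr,dnry}. For a general matrix and a general distribution,
$\sqrt{\nu/\mu}$ is still the best published bound that we know of.

We first note that analysis alone cannot remove $\nu$. There are dense matrices
on which uniformly random blocks have $\nu$ of order $1/\mu$, and both are as
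large as any prescribed power of $n/p$.

We therefore change the iteration. It keeps an anchor point together with its
full residual, and moves the anchor with probability $p/n$ at each step. This
doubles the expected cost of residual evaluations. In return, the average effect
of all blocks at the anchor can be computed from local solves alone. Our main
result is that $\nu$ is then replaced by a regularized version of itself. It
has an average form $\nureg$ and a worst-block form $\chi$, and
\[
  \nureg\ \le\ \chi\ \le\ \frac np\ \le\ \nu .
\]
The best case of the earlier theorem thus becomes the worst case of ours.
Counting all preprocessing, the arithmetic cost changes from
\[
 O\Big((np+p^3)\sqrt{\frac{\nu}{\mu}}\,\log\frac1\varepsilon\Big)
 \qquad\text{to at most}\qquad
 O\Big(\nu p^3\log n+np\sqrt{\frac{n}{p\mu}}\,\log\frac1\varepsilon\Big).
\]
Here $\nu$ no longer multiplies $\mu^{-1/2}$, $\log(1/\varepsilon)$, or the cost of
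reading rows of $A$. A second form of the method needs no preprocessing, no
estimate of $\nu$, and only $O(n+p^2)$ memory, at the price of more local solves.

The anchor comes from variance-reduced gradient methods~\cite{svrg,katyusha,loopless}.
The main technical step is a Lyapunov function that behaves like the one of
\cite{tu} on quickly converging directions and like that of \cite{loopless} on
slow ones. This is what takes the parameter below $n/p$. The same argument
applies to block Kaczmarz.

\section{Background}

Throughout, $A\succ0$ is $n\times n$, $x_*=A^{-1}b$, and $1\le p\le n$. We treat
$A$ as dense and count exact arithmetic operations, charging $O(p^3)$ for a local
solve. Memory bounds exclude $A$, which is accessed only through its entries.

\subsection{Existing rates for randomized block Gauss-Seidel}

For $J\subseteq[n]$ let $S_J$ be the column selector of $J$, and put
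\[
 A_J=S_J^\T AS_J,\qquad H_J=S_JA_J^{-1}S_J^\T,\qquad P_J=A^{1/2}H_JA^{1/2}.
\]
The matrix $P_J$ is an orthogonal projector of rank $|J|$. Let $\mathcal D$ be any
distribution on sets of size at most $p$, and write
\[
 G=\E[H_J],\qquad \Pb=\E[P_J],\qquad \mu=\lambda_{\min}(\Pb).
\]
We assume $\mu>0$. The plain iteration
\begin{equation}\label{eq:gs}
 x_{k+1}=x_k-H_{J_k}(Ax_k-b),\qquad J_k\sim\mathcal D\ \text{independent},
\end{equation}
satisfies $\E\norm{x_k-x_*}_A\le(1-\mu)^{k/2}\norm{x_0-x_*}_A$~\cite{gr}.
\emph{Random coordinate sampling} is the case where $J$ is uniform among all sets
of size $p$.

\subsection{Existing accelerated rates}

Let $\nu$ be the least number for which
\begin{equation}\label{eq:nu}
 \E[P_J\Pb^{-1}P_J]\preceq\nu\Pb .
\end{equation}
Equivalently, $\nu=\lambda_{\max}(\E[(G^{-1/2}H_JG^{-1/2})^2])$. Theorem~3.5 of
\cite{tu} gives an iteration with one block per step such that
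\begin{equation}\label{eq:tu}
 \E\norm{y_k-x_*}_A\le\sqrt2\,\big(1-\sqrt{\mu/\nu}\big)^{k/2}\norm{x_0-x_*}_A .
\end{equation}
That paper also proves $n/p\le\nu\le1/\mu$, and its Proposition~3.6 shows that
the exponent in \eqref{eq:tu} is sharp for that iteration up to a constant factor.

\section{Results}

This section states the results. The proofs are in the appendix.

\subsection{Matrices on which momentum gains nothing}\label{sec:sep}

The parameter $\nu$ is large when a direction can be corrected only by blocks
that contain a particular group of coordinates.

\begin{proposition}\label{prop:sep}
Let $2\le s\le p<n$ with $s$ dividing $n$, and put
$\pi=\binom ps/\binom ns\le(p/n)^s$. Split $[n]$ into groups $U$ of size $s$.
Let $A'$ be block diagonal over these groups, with blocks
$I-\frac{1-\zeta_U}{s}\mathbf 1\mathbf 1^\T$, where the numbers
$\zeta_U\in(0,\pi/s]$ are arbitrary. For every $A$ with $A'\preceq A\preceq2A'$,
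random coordinate sampling has
\[
 \frac1{16\pi}\le\nu\le\frac1\mu\le\frac2\pi .
\]
\end{proposition}

On these matrices the rate \eqref{eq:tu} is within a constant factor of the rate
without momentum. Both correspond to order $1/\pi$ iterations per digit of
accuracy. The method below takes $O(\sqrt{n/(p\pi)})$.

\subsection{A Lyapunov analysis of anchored Gauss-Seidel and Kaczmarz}\label{sec:conv}

We begin with an abstract recurrence whose solution is the origin. Let $P$ be a
random symmetric matrix with $0\preceq P\preceq I$ and mean $\Pb$. Fix positive
numbers $\mu,\omega,\theta$, and define
\begin{equation}\label{eq:schedule}
 \gamma_0=100\,\omega\theta^2,\qquad
 \tau_k=\frac1{40}\sqrt{\frac{\gamma_k}{\omega}},\qquad
 \gamma_{k+1}=(1-\tau_k)\gamma_k+\tau_k\mu .
\end{equation}
Given $u\in\R^n$, draw $j$ uniformly from $\{0,\dots,\lceil1/\theta\rceil-1\}$,
multiply $u$ by $j$ independent copies of $I-P$, and let $y_0=z_0=w_0$ be the
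result. For $k\ge0$ set
\begin{subequations}\label{eq:rec}
\begin{align}
 x_{k+1}&=\frac{(1-2\tau_k)y_k+(\theta-2\tau_k)w_k+4\tau_kz_k}{1+\theta},\label{eq:x}\\
 g_k&=P_k(x_{k+1}-w_k)+\widetilde P_kw_k,\label{eq:g}\\
 y_{k+1}&=x_{k+1}-\tfrac18g_k,\label{eq:y}\\
 z_{k+1}&=\frac{(1-\tau_k)\gamma_kz_k+\tau_k\mu x_{k+1}-4\tau_kg_k}{\gamma_{k+1}},\label{eq:z}\\
 w_{k+1}&=x_{k+1}\text{ with probability }\theta,\quad w_{k+1}=w_k\text{ otherwise}.\label{eq:w}
\end{align}
\end{subequations}
Here $P_k$ is a copy of $P$. The matrix $\widetilde P_k$ is either $\Pb$ (the
\emph{exact} form) or the average of $B=\lceil2\theta\sqrt{\omega/\mu}\,\rceil$
further copies of $P$ (the \emph{sampled} form). All draws are independent.

With $K=(\Pb+\theta I)^{-1}$, $f(x)=\frac12x^\T\Pb Kx$ and $h(x)=x^\T\Pb^2Kx$,
our Lyapunov function is
\begin{equation}\label{eq:V}
 V_k=f(y_k)+f(w_k)+\frac{h(w_k)}{16\theta}+\frac{\gamma_k}2\norm{z_k}_K^2 .
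\end{equation}

\begin{theorem}\label{thm:general}
Suppose that $\Pb\succeq\mu I$, $1\le\omega\le1/\theta$,
$\mu\le\min\{\theta,100\omega\theta^2\}$, and
\begin{equation}\label{eq:omega}
 \E[P(\Pb+\theta I)^{-1}P]\preceq\omega\Pb .
\end{equation}
Put $\tau=\frac1{40}\sqrt{\mu/\omega}$. In both forms of \eqref{eq:rec},
$\E[V_k]\le(1-\tau)^k\E[V_0]$, and for $k\ge1$,
\begin{equation}\label{eq:rate}
 \E\norm{y_k}_2\le\frac{2}{\sqrt{\omega\theta}}\cdot\frac{\norm u_2}{(1+\tau/4)^k-1}.
\end{equation}
\end{theorem}

Condition \eqref{eq:omega} is \eqref{eq:nu} with a ridge equal to the refresh
probability. It always holds with $\omega=1/\theta$. Since $P$ need not be a
projector, the theorem also covers the regularized local solves of \cite{dnry}.

\subsubsection{Anchored Gauss-Seidel}

From now on $\theta=p/n$ and $K=(\Pb+\frac pnI)^{-1}$. Define
\[
 \nureg=\min\{\omega:\E[P_JKP_J]\preceq\omega\Pb\},\qquad
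 \chi=\max_{J\in\operatorname{supp}\mathcal D}\lambda_{\max}(P_JKP_J).
\]

\begin{lemma}\label{lem:basic}
For every $A$ and $\mathcal D$ we have $\frac12\le\nureg\le\chi\le n/p$ and
$\mu\le\min\{\theta,2\nureg\theta^2\}$.
\end{lemma}

In the original variables, \eqref{eq:rec} becomes Algorithm~\ref{alg}. The matrix
$\widetilde G_k$ equals $G$ in the exact form, and is the average of $B$ fresh
copies of $H_J$ in the sampled form. It acts only on the stored vector $r_k$, so
applying it requires no new residual entries.

\begin{algorithm}[h]
\caption{Anchored accelerated block Gauss-Seidel.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $b$, $\mathcal D$, $x_0$, parameters $\mu$ and $\omega$, iteration count $T$.
\STATE Set $\theta=p/n$ and define $\gamma_k,\tau_k$ by \eqref{eq:schedule}.
\STATE Draw $j$ uniformly from $\{0,\dots,\lceil n/p\rceil-1\}$ and take $j$ steps of \eqref{eq:gs} from $x_0$.
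\STATE Let $y_0=z_0=w_0$ be the result, and set $r_0=Aw_0-b$.
\FOR{$k=0,\dots,T-1$}
\STATE Compute $x_{k+1}$ by \eqref{eq:x} and draw $J_k\sim\mathcal D$.
\STATE $g_k=H_{J_k}(Ax_{k+1}-b-r_k)+\widetilde G_kr_k$.
\STATE Compute $y_{k+1}$ and $z_{k+1}$ by \eqref{eq:y} and \eqref{eq:z}.
\STATE With probability $\theta$ set $(w_{k+1},r_{k+1})=(x_{k+1},Ax_{k+1}-b)$. Otherwise keep $(w_k,r_k)$.
\ENDFOR
\STATE Return $y_T$.
\end{algorithmic}
\end{algorithm}

For $0<\varepsilon\le\frac12$ and $1\le\omega\le n/p$, put
\begin{equation}\label{eq:T}
 T(\mu,\omega)=\bigg\lceil200\sqrt{\frac\omega\mu}\,
 \log\Big(1+\frac2\varepsilon\sqrt{\frac n{p\omega}}\Big)\bigg\rceil
 \ \le\ \bigg\lceil200\sqrt{\frac n{p\mu}}\,\log\Big(1+\frac2\varepsilon\Big)\bigg\rceil .
\end{equation}
The inequality holds because $t\log(1+c/t)$ increases with $t$ for $c>0$. We call
an output $y$ \emph{$\varepsilon$-accurate} if
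$\E\norm{y-x_*}_A\le\varepsilon\norm{x_0-x_*}_A$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $A\succ0$, and let $\mathcal D$ be any distribution on blocks of size at most
$p$ with $\mu>0$.
\begin{enumerate}
\item[(a)] Let $\max\{1,\nureg\}\le\omega\le n/p$. Both forms of
Algorithm~\ref{alg} are $\varepsilon$-accurate after $T=T(\mu,\omega)$ iterations.
The sampled form uses $O(n+p^2)$ memory and, in expectation,
\[
 O\big(np\,T+p^3\mu^{-1}\log(1/\varepsilon)\big)\quad\text{operations}.
\]
\item[(b)] Let $0<\delta\le\frac12$. Draw $N\ge8\nu\log(n/\delta)$ independent blocks
from $\mathcal D$, and let $\widehat{\mathcal D}$ be their empirical distribution.
With probability at least $1-\delta$ the following holds for all $b$ and $x_0$.
The exact form of Algorithm~\ref{alg}, run on $\widehat{\mathcal D}$ with
parameters $\mu/2$ and any $\omega\in[\min\{2\chi,n/p\},\,n/p]$, is
$\varepsilon$-accurate after $T=T(\mu/2,\omega)$ iterations. It uses $O(n+Np^2)$
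memory and, in expectation,
\[
 O\big(Np^3+np\,T\big)\quad\text{operations, preprocessing included}.
\]
\end{enumerate}
\end{theorem}

The choice $\omega=n/p$ is always allowed, and $\mu$ may be replaced throughout by
any positive lower bound. By \eqref{eq:T}, the iteration bound improves on
\eqref{eq:tu} by a factor of order at least $\sqrt{\nu p/n}$ on every instance.
At high accuracy the factor is of order $\sqrt{\nu/\nureg}$ in (a) and
$\sqrt{\nu/\chi}$ in (b).

The two parts pay for this differently. Part (a) may use as many local solves
as the unaccelerated method, so it suits small blocks. Part (b) uses more memory,
but its $O(\nu\log(n/\delta))$ inversions are done once for all right-hand sides.
As $\nu\le\sqrt{\nu/\mu}$, their cost is within the operation bound of
\cite{tu} whenever $\varepsilon\le\delta/n$ or $p^2\log(n/\delta)\le n$.

\subsubsection{Anchored Kaczmarz}

In this subsection only, let $A$ be any invertible $n\times n$ matrix. Put
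$H_J=S_J(S_J^\T AA^\T S_J)^{-1}S_J^\T$ and $P_J=A^\T H_JA$, the projector onto the
span of the rows in $J$. Define $\mu,\nu,\chi$ from these projectors. In
Algorithm~\ref{alg}, multiply $g_k$ and the corrections in the initial plain steps
by $A^\T$.

\begin{theorem}\label{thm:kacz}
Theorem~\ref{thm:main}(b) holds for this method, with the error measured in the
Euclidean norm and with expected cost $O(Nnp^2+np\,T)$.
\end{theorem}

\subsection{Specializing to fixed partitions and random coordinate sampling}\label{sec:coords}

We now relate $\chi$ to the ridge leverage matrix $M=A(A+I)^{-1}$. Put
\[
 \ell=\max_{J\in\operatorname{supp}\mathcal D}\lambda_{\max}(A_J^{-1}M_J).
\]
Since $M\prec A$, we always have $\ell<1$.

\begin{lemma}\label{lem:chi}
\begin{enumerate}
\item[(a)] If $\mathcal D$ is uniform on a partition into blocks of size $p$, and $A$
is scaled so that $A_J=I$ on these blocks, then $G=\frac pnI$ and $\chi=\frac np\ell$.
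\item[(b)] For random coordinate sampling with $1<p<n$, and $A$ scaled to unit
diagonal, $\chi\le1+\frac np\ell$.
\end{enumerate}
\end{lemma}

For comparison, Lemma~3.8 of \cite{tu} bounds $\nu$ by $n/p$ times a factor that is
at least one and grows with the worst block condition number.

\paragraph{Illustrative examples.}
First take the matrices of Proposition~\ref{prop:sep} with $s=2$ and
$\zeta_U\le n^{-2}$. Then $\nu$ and $1/\mu$ are of order $n^2/p^2$ for every
$2\le p<n$. Per digit of accuracy, the cost given by \eqref{eq:tu} is of order
$n^3/p+n^2p$, which is at least $n^{5/2}$ however $p$ is chosen.
Theorem~\ref{thm:main}(a) gives $O(n^{5/2}p^{-1/2}+n^2p)$. At $p=\lceil n^{1/3}\rceil$
this is $O(n^{7/3})$, with $O(n)$ memory and no dependence on the $\zeta_U$.

Next take $p=1$, uniform sampling and unit diagonal. Here $\nu=n$ already has
its least possible value, and $\mu=\lambda_{\min}(A)/n$. Both \eqref{eq:tu} and
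accelerated coordinate descent~\cite{aqry,ns} give
$O(n\lambda_{\min}(A)^{-1/2}\log(1/\varepsilon))$ steps. By Lemma~\ref{lem:chi}(a),
$G=I/n$, so the exact form needs no preprocessing and $O(n)$ memory. It takes
\[
 O\bigg(\sqrt{\frac{n\chi}{\lambda_{\min}(A)}}\,\log\frac{n}{\chi\varepsilon}\bigg)
 \quad\text{steps of expected cost }O(n),\qquad \chi=n\max_iM_{ii}.
\]
This $\chi$ is the maximal marginal degrees of freedom of Bach~\cite{bach}.
Suppose that $A$ has an orthonormal eigenbasis with entries $O(n^{-1/2})$, and
eigenvalues $\lambda_j=O(nj^{-\alpha})$ for a fixed $\alpha>1$. Then
$\chi=O(\sum_j\min\{1,\lambda_j\})=O(n^{1/\alpha})$. Up to the logarithm, the bound
improves by the factor $n^{(1-1/\alpha)/2}$.

\section{Related Work}

The closest work falls into two groups: (a) accelerated projection methods for
linear systems, and (b) variance reduction in stochastic optimization.

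Gower et al.~\cite{ghrs} extended \eqref{eq:tu} to general sketch-and-project
methods, with the same rate. Derezi\'nski, LeJeune, Needell and Rebrova~\cite{dlnr}
bounded $\mu$ and $\nu$ through the spectrum, for sparse sketches applied after a
randomized Hadamard transform. Derezi\'nski, Needell, Rebrova and Yang~\cite{dnry}
obtained $\nu=\widetilde O(n/p)$ for uniform blocks by combining that transform
with regularized local solves. They also reuse a pool of factored blocks, an
idea that Theorem~\ref{thm:main}(b) borrows. These papers estimate the
parameters in the rate $\sqrt{\mu/\nu}$ for a rotated matrix, whereas we change
the rate and assume nothing about the matrix. Garg and Derezi\'nski~\cite{gd}
study classical momentum for mini-batches of such steps. The recursive
preconditioners of Derezi\'nski and Sidford~\cite{ds} have guarantees in terms of
the spectrum alone. Those are not comparable with bounds in terms of $\mu$. They
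can be stronger under spectral decay, but they degrade on the matrices of
Proposition~\ref{prop:sep} as $\zeta_U\to0$.

On the optimization side, Richt\'arik and Tak\'a\v c~\cite{rt} identified
\eqref{eq:gs} with stochastic gradient descent on $\frac12\norm{Ax-b}_G^2$ in the
$A$-inner product. The estimator \eqref{eq:g} is that of SVRG~\cite{svrg}, the pull
toward the anchor is from Katyusha~\cite{katyusha}, and the random refresh follows
Kovalev et al.~\cite{loopless}. Hanzely et al.~\cite{hkr} use these devices with
coordinate gradients. The schedule \eqref{eq:schedule} is of Nesterov's
type~\cite{nesterov}, and the pooled version of $G$ is an additive subspace
correction operator~\cite{xu}. Assembling that operator makes a full gradient as
cheap as $n/p$ steps, however large the pool. Given this observation, the case
$\omega=n/p$ of Theorem~\ref{thm:main}(b) is the rate that Katyusha would lead one
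to expect. The usual analysis, however, uses only smoothness and strong convexity,
so it does not reach $\omega<n/p$, and it does not cover the sampled form.
Finally, $\nu$ is the analogue of the statistical condition number of Jain et
al.~\cite{jain}. Agarwal et al.~\cite{agarwal} use leverage score sampling to
replace the number of rows by the dimension in accelerated regression. Our method
computes no leverage scores.

\section{Conclusion}

Refreshing a stored residual with probability $\theta$ adds a ridge $\theta$ to the
variance parameter of accelerated Gauss-Seidel. At $\theta=p/n$ the refreshes cost a
constant factor, and every block distribution attains at least the speed-up
known for fixed partitions.

We have not optimized the constants or tested the method numerically, and we do
not claim that $\nureg$ is the best possible parameter. It remains open whether the
running time of Theorem~\ref{thm:main}(b) can be reached with the memory of part
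(a), and whether $\chi$ can be replaced by $\nureg$ in part (b). Sparse matrices
need further ideas, since the assembled operator may be much denser than $A$.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Preliminaries}

\paragraph{Notation.}
We write $\preceq$ for the semidefinite order, $\norm x_W^2=x^\T Wx$ for $W\succeq0$,
and $W_J$ for the principal submatrix of $W$ indexed by $J$. Logarithms are natural.

\paragraph{A lower tail bound.}
The following is a standard use of the method of Ahlswede and Winter~\cite{aw}.
It needs only a second moment.

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_N$ be independent positive semidefinite $n\times n$ matrices with
$\E X_i=I$ and $\E X_i^2\preceq\nu I$. Then $\frac1N\sum_iX_i\succeq\frac12I$ with
probability at least $1-ne^{-N/(8\nu)}$.
\end{lemma}

\begin{proof}
For $a\ge0$ we have $e^{-a}\le1-a+a^2/2$. Hence
$\E e^{-tX_i}\preceq e^{-t+t^2\nu/2}I$ for $t>0$. Applying the Golden--Thompson
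inequality $\Tr e^{Y+Z}\le\Tr(e^Ye^Z)$ to one summand at a time gives
$\E\Tr e^{-t\sum_iX_i}\le ne^{N(-t+t^2\nu/2)}$. If
$\lambda_{\min}(\sum_iX_i)<N/2$, this trace exceeds $e^{-tN/2}$. Now use Markov's
inequality with $t=1/(2\nu)$.
\end{proof}

\section{Proof of the Separation Result (Section~\ref{sec:sep})}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $H'_J$ be defined from $A'$ as $H_J$ is from $A$. From
$A'_J\preceq A_J\preceq2A'_J$ we get $\frac12H'_J\preceq H_J\preceq H'_J$.
The matrix $H'_J$ is positive semidefinite and block diagonal over the groups.
Its block at $U$ equals $(A'_U)^{-1}$ when $U\subseteq J$, an event of probability
$\pi$. Therefore
\[
 G\succeq\tfrac\pi2(A')^{-1}\succeq\tfrac\pi2A^{-1},
\]
and $\mu\ge\pi/2$. Also $\nu\le1/\mu$, because $\Pb^{-1}\preceq\mu^{-1}I$.

Fix a group $U$, write $\zeta=\zeta_U$, and let $v$ be the indicator vector of $U$
divided by $\sqrt s$. If $|J\cap U|=j$, then
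\[
 v^\T H'_Jv=\frac{j/s}{1-(1-\zeta)j/s}.
\]
This equals $1/\zeta$ for $j=s$ and is at most $s$ otherwise. So
$t_J=v^\T H_Jv$ satisfies
\[
 \E t_J\le\pi/\zeta+s\le2\pi/\zeta,\qquad \E t_J^2\ge\pi/(4\zeta^2).
\]
Let $X_J=G^{-1/2}H_JG^{-1/2}$, and let $e$ be the unit vector along $G^{1/2}v$.
Then $e^\T X_Je=t_J/\E t_J$, and
\[
 \nu\ge\E[e^\T X_J^2e]\ge\E[(e^\T X_Je)^2]=\frac{\E t_J^2}{(\E t_J)^2}\ge\frac1{16\pi}.\qedhere
\]
\end{proof}

\section{Proofs of the Convergence Results (Section~\ref{sec:conv})}

\subsection{Proof of Theorem~\ref{thm:general}}

Since $\mu\le\gamma_0$ and $\theta\le1$, induction in \eqref{eq:schedule} gives
$\mu\le\gamma_k\le\gamma_0$. Thus
\begin{equation}\label{eq:taurange}
 \tau\le\tau_k\le\tau_0=\theta/4\le1/4 .
\end{equation}
The matrices $\Pb$ and $K$ commute, and $\mu I\preceq\Pb\preceq I$. Comparing
eigenvalues, and using $\mu\le\theta$, we find for every vector $v$ that
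\begin{gather}
 \frac\mu{4\theta}\norm v_2^2\le f(v)\le\frac12\norm v_2^2,\qquad
 \frac\mu2\norm v_K^2\le f(v),\qquad f(\Pb v)\le\frac12h(v),\label{eq:facts}\\
 \norm v_{\Pb}^2=h(v)+2\theta f(v).\label{eq:split}
\end{gather}
Identity \eqref{eq:split} will divide the noise into two parts. The gradient step
pays for the first, and the pull toward the anchor pays for the second.

Fix $k$. Write $x=x_{k+1}$ and $(y,z,w,g)=(y_k,z_k,w_k,g_k)$. Let $\E_k$ be the
expectation over the draws of step $k$, given the past. The vectors $x,y,z,w$ are
fixed under $\E_k$. In the exact form, read $1/B$ as $0$.

\paragraph{Step 1: the noise.}
We have $g=\Pb x+\xi$, where
\[
 \xi=(P_k-\Pb)(x-w)+(\widetilde P_k-\Pb)w
\]
is a sum of two independent centered vectors. For any fixed $W\succeq0$,
bounding variances by second moments gives
\[
 \E_k\norm\xi_W^2\le(x-w)^\T\E[PWP](x-w)+\frac1Bw^\T\E[PWP]w .
\]
Put $\sigma^2=\norm{x-w}_{\Pb}^2+\frac1B\norm w_{\Pb}^2$. Take $W=I$ and use
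$P^2\preceq P$. Then take $W=K$ and use \eqref{eq:omega} and $\omega\ge1$. This yields
\begin{equation}\label{eq:noise}
 \E_k\norm\xi_2^2\le\sigma^2,\qquad
 \E_k\norm g_K^2=h(x)+\E_k\norm\xi_K^2\le\omega\big(h(x)+\sigma^2\big).
\end{equation}
By \eqref{eq:split}, $h(x-w)\le2h(x)+2h(w)$ and $1/B\le1$,
\begin{equation}\label{eq:sigma}
 h(x)+\sigma^2\le3h(x)+3h(w)+2\theta f(x-w)+\frac{2\theta}Bf(w).
\end{equation}

\paragraph{Step 2: the $y$ update.}
Expanding the quadratic $f$, and using \eqref{eq:facts} and \eqref{eq:noise},
\begin{align}
 \E_kf(y_{k+1})&=f(x)-\tfrac18h(x)+\tfrac1{64}\big(f(\Pb x)+\E_kf(\xi)\big)\notag\\
 &\le f(x)-\tfrac18h(x)+\tfrac1{128}\big(h(x)+\sigma^2\big).\label{eq:ystep}
\end{align}

\paragraph{Step 3: the $z$ update.}
Let $m=(1-\tau_k)\gamma_k$. By \eqref{eq:z}, $z_{k+1}$ is the convex combination of
$z-\frac{4\tau_k}mg$ and $x$ with weights $m/\gamma_{k+1}$ and
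$\tau_k\mu/\gamma_{k+1}$. Convexity of $\norm\cdot_K^2$ and \eqref{eq:facts} give
\[
 \frac{\gamma_{k+1}}2\E_k\norm{z_{k+1}}_K^2
 \le\frac m2\norm z_K^2-4\tau_k\,x^\T\Pb Kz+\frac{8\tau_k^2}m\E_k\norm g_K^2+\tau_kf(x).
\]
Here $\frac{8\tau_k^2}m=\frac1{200\omega(1-\tau_k)}\le\frac1{128\omega}$ by
\eqref{eq:taurange}. Equation \eqref{eq:x} says that
\[
 4\tau_kz=(1+\theta)x-(1-2\tau_k)y-(\theta-2\tau_k)w .
\]
Since $x^\T\Pb Kv=f(x)+f(v)-f(x-v)$ for every $v$, it follows that
\begin{align*}
 -4\tau_k\,x^\T\Pb Kz={}&-(1+\theta+4\tau_k)f(x)+(1-2\tau_k)\big(f(y)-f(x-y)\big)\\
 &+(\theta-2\tau_k)\big(f(w)-f(x-w)\big).
\end{align*}
Substitute this and \eqref{eq:noise}, and drop the nonpositive terms
$-3\tau_kf(x)$ and $-(1-2\tau_k)f(x-y)$. We obtain
\begin{align}
 \frac{\gamma_{k+1}}2\E_k\norm{z_{k+1}}_K^2\le{}&\frac m2\norm z_K^2-(1+\theta)f(x)+(1-2\tau_k)f(y)\notag\\
 &+(\theta-2\tau_k)\big(f(w)-f(x-w)\big)+\tfrac1{128}\big(h(x)+\sigma^2\big).\label{eq:zstep}
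\end{align}

\paragraph{Step 4: the anchor.}
By \eqref{eq:w},
\begin{equation}\label{eq:wstep}
 \E_k\Big[f(w_{k+1})+\frac{h(w_{k+1})}{16\theta}\Big]
 =\theta f(x)+\frac{h(x)}{16}+(1-\theta)\Big(f(w)+\frac{h(w)}{16\theta}\Big).
\end{equation}

\paragraph{Step 5: contraction.}
Add \eqref{eq:ystep}, \eqref{eq:zstep} and \eqref{eq:wstep}, and insert
\eqref{eq:sigma}. The terms in $f(x)$ cancel, leaving
\begin{align*}
 \E_kV_{k+1}\le{}&(1-2\tau_k)f(y)+\Big(1-2\tau_k+\frac\theta{32B}\Big)f(w)
 +\Big(1-\frac\theta4\Big)\frac{h(w)}{16\theta}+(1-\tau_k)\frac{\gamma_k}2\norm z_K^2\\
 &-\frac1{64}h(x)-\Big(\frac{31\theta}{32}-2\tau_k\Big)f(x-w).
\end{align*}
The second line is nonpositive by \eqref{eq:taurange}. In the first line,
$\theta/4\ge\tau_k$, and the choice of $B$ gives
$\frac\theta{32B}\le\frac1{64}\sqrt{\mu/\omega}\le\tau_k$. Hence
$\E_kV_{k+1}\le(1-\tau_k)V_k$. With $\Pi_k=\prod_{i<k}(1-\tau_i)$, we conclude that
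\[
 \E V_k\le\Pi_k\,\E V_0\le(1-\tau)^k\,\E V_0 .
\]

\paragraph{Step 6: the initial value.}
Let $u_0=u$, and let $u_{i+1}$ be $u_i$ multiplied by a fresh copy of $I-P$.
Since $(I-P)^2\preceq I-P$,
\[
 \E\norm{u_{i+1}}_2^2\le\E\norm{u_i}_2^2-\E\norm{u_i}_{\Pb}^2 .
\]
Summing over $i<\lceil1/\theta\rceil$ shows that the randomly chosen iterate $y_0$
has $\E\norm{y_0}_{\Pb}^2\le\theta\norm u_2^2$. Also $\norm{y_0}_2\le\norm u_2$.
Using $h(v)\le\norm v_{\Pb}^2$, $K\preceq\theta^{-1}I$ and \eqref{eq:facts},
\[
 \E V_0\le\big(1+\tfrac1{16}+50\,\omega\theta\big)\norm u_2^2\le52\norm u_2^2 .
\]

\paragraph{Step 7: the error.}
Put $a_k=\Pi_k^{-1/2}$. From \eqref{eq:schedule}, $\gamma_k\ge\Pi_k\gamma_0$, which
means $a_k\tau_k\ge\tau_0$. We also have $a_k\tau_k\ge a_k\tau$. Therefore
\[
 a_{k+1}\ge a_k+\tfrac12a_k\tau_k\ge(1+\tau/4)a_k+\tau_0/4,
\]
and by induction $a_k\ge\frac{\tau_0}\tau\big((1+\tau/4)^k-1\big)$. Since
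$\tau^2/\tau_0^2=\mu/(100\omega\theta^2)$, the first inequality of \eqref{eq:facts} gives
\[
 \E\norm{y_k}_2^2\le\frac{4\theta}\mu\,\Pi_k\,\E V_0
 \le\frac{208}{100\,\omega\theta}\cdot\frac{\norm u_2^2}{\big((1+\tau/4)^k-1\big)^2}.
\]
Jensen's inequality now yields \eqref{eq:rate}.\qed

\subsection{Proof of Lemma~\ref{lem:basic}}

We have $\frac12I\preceq K\preceq\theta^{-1}I$. As $P_J$ is a projector, this gives
$\chi\le1/\theta$ and $\frac12P_J\preceq P_JKP_J\preceq\chi P_J$. Taking
expectations shows that $\frac12\le\nureg\le\chi$. Next, $n\mu\le\Tr\Pb\le p$, so
$\mu\le\theta$. Finally,
\[
 \frac{n\mu}{2\theta}\le\frac{n\mu}{\mu+\theta}\le\Tr(\Pb K)=\Tr\E[P_JKP_J]
 \le\nureg\Tr\Pb\le\nureg\,p,
\]
which rearranges to $\mu\le2\nureg\theta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
Apply the map $v\mapsto A^{1/2}(v-x_*)$ to all iterates of Algorithm~\ref{alg}, and
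multiply $g_k$ by $A^{1/2}$. In \eqref{eq:x}, \eqref{eq:y} and \eqref{eq:z} the
coefficients of the iterates sum to one, and
\[
 A^{1/2}H_J(Av-b)=P_JA^{1/2}(v-x_*).
\]
So the transformed iterates follow \eqref{eq:rec}, including its initialization,
with $P=P_J$ and $u=A^{1/2}(x_0-x_*)$. Lemma~\ref{lem:basic} supplies the hypotheses of
Theorem~\ref{thm:general}, and they remain true if $\mu$ is decreased. Since
$\log(1+\tau/4)\ge\tau/5=\frac1{200}\sqrt{\mu/\omega}$, the choice \eqref{eq:T} gives
$(1+\tau/4)^T-1\ge2/(\varepsilon\sqrt{\omega\theta})$. By \eqref{eq:rate}, $y_T$ is
$\varepsilon$-accurate.

An iteration evaluates $p$ entries of $Ax_{k+1}-b$ at cost $O(np)$. The refresh
has expected cost $O(\theta n^2)=O(np)$, and the vector updates cost $O(n)$. The
sampled form adds $B+1$ local solves, which can be done one after another.
Lemma~\ref{lem:basic} gives $\theta\sqrt{\omega/\mu}\ge1/\sqrt2$. Consequently
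$T\ge n/p$, so the initialization is absorbed in the cost of the loop, and
$B+1=O(\theta\sqrt{\omega/\mu})$. By \eqref{eq:T} and $\omega\le1/\theta$, the number of
local solves is
\[
 O\big(\theta\sqrt{\omega/\mu}\cdot(\theta\mu)^{-1/2}\log(1/\varepsilon)\big)
 =O\big(\mu^{-1}\log(1/\varepsilon)\big).
\]
Only a constant number of vectors and one sub-block are held at any time.

\paragraph{Part (b).}
Let $L_1,\dots,L_N$ be the sampled blocks, and put
$\widehat P=\frac1N\sum_iP_{L_i}$ and $\widehat G=\frac1N\sum_iH_{L_i}$.
By \eqref{eq:nu}, Lemma~\ref{lem:tail} applies to
$X_i=\Pb^{-1/2}P_{L_i}\Pb^{-1/2}$. So $\widehat P\succeq\frac12\Pb$ with probability
at least $1-\delta$. This event does not involve $b$ or $x_0$, and we fix a sample in it.

Then $\lambda_{\min}(\widehat P)\ge\mu/2$. The matrix
$\widehat K=(\widehat P+\theta I)^{-1}$ satisfies both $\widehat K\preceq2K$ and
$\widehat K\preceq\theta^{-1}I$. Hence, for every $i$,
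\[
 P_{L_i}\widehat KP_{L_i}\preceq\min\{2\chi,n/p\}\,P_{L_i}\preceq\omega P_{L_i}.
\]
So the parameter $\nureg$ of $\widehat{\mathcal D}$ is at most $\omega$, and
$\omega\ge1$ because $\chi\ge\frac12$. The accuracy statement of part (a), applied
to $\widehat{\mathcal D}$ with the lower bound $\mu/2$, shows that $y_T$ is
$\varepsilon$-accurate.

Compute and store the inverses $A_{L_i}^{-1}$, using $O(Np^3)$ operations and
$O(Np^2)$ memory. Each product with some $H_{L_i}$ then costs $O(p^2)$. If
$Np^2\le n^2$, apply $\widehat G$ block by block. Otherwise add the inverses once
into an $n\times n$ array, in $O(Np^2)$ operations. In either case a product with
$\widehat G$ costs $O(n^2)$. The vector $\widehat Gr_k$ is stored and recomputed only
when the anchor moves. An iteration therefore has expected cost
$O(np+\theta n^2)=O(np)$, and the initialization is absorbed as before.\qed

\subsection{Proof of Theorem~\ref{thm:kacz}}

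Here $A^\T H_J(Av-b)=P_J(v-x_*)$, so the errors $v-x_*$ follow \eqref{eq:rec} with
$P=P_J$. Lemma~\ref{lem:basic} and the accuracy arguments above use only that the
$P_J$ are orthogonal projectors of rank at most $p$, so they apply unchanged.
Forming and inverting $S_J^\T AA^\T S_J$ costs $O(np^2)$ for each sampled block.
The vector $H_{J_k}(Ax_{k+1}-b-r_k)$ has at most $p$ nonzero entries, so its product
with $A^\T$ costs $O(np)$. The vector $A^\T\widehat Gr_k$ is recomputed, in $O(n^2)$
operations, only when the anchor moves.\qed

\section{Proofs for Fixed Partitions and Random Coordinates (Section~\ref{sec:coords})}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
The columns of $A^{1/2}S_JA_J^{-1/2}$ form an orthonormal basis of the range of
$P_J$. Hence
\begin{equation}\label{eq:block}
 \lambda_{\max}(P_JKP_J)=\lambda_{\max}\big(A_J^{-1}(A^{1/2}KA^{1/2})_J\big).
\end{equation}

In case (a), $H_J=S_JS_J^\T$, so $G=\theta I$ and $\Pb=\theta A$. Thus
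$A^{1/2}KA^{1/2}=M/\theta$, and \eqref{eq:block} gives $\chi=\ell/\theta$.

In case (b), put $\beta=\frac{p-1}{n-1}\le\theta$. In the proof of their Lemma~3.8,
Tu et al.~\cite{tu} show that random coordinate sampling satisfies
\[
 \Pb\succeq\theta\big(\beta I+(1-\beta)A^{-1/2}\operatorname{diag}(A)A^{-1/2}\big)^{-1}.
\]
With $\operatorname{diag}(A)=I$, adding $\theta I$ and inverting gives
$K\preceq\theta^{-1}\varphi(A)$, where
\[
 \varphi(a)=\frac{\beta a+1-\beta}{(1+\beta)a+1-\beta}\le\beta+\frac1{a+1}\qquad(a>0).
\]
It follows that $A^{1/2}KA^{1/2}\preceq A+M/\theta$, and \eqref{eq:block} gives
$\chi\le1+\ell/\theta$.
\end{proof}

\end{document}
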